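# A Direct Proof that Approximate Value Determination Is Almost Always Solvable

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a policy in a large MDP is often approximated by a linear combination of $k$ basis functions, with coefficients obtained from a projected Bellman equation. Koller and Parr showed that, for any projection weights, this equation has a unique solution for all but finitely many discount factors. We prove their theorem by expanding one vector in a suitably chosen independent family. The proof uses no determinants, polynomials, induction or facts about eigenvalues, and it bounds the number of exceptions by $k$. It streamlines a classical calculation with eigenvectors, and since the earlier proofs are short, the saving is modest. We also show that every real square matrix arises as a projected transition matrix, so the bound $k$ is tight.

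## 1 Introduction

Policy iteration for a *Markov decision process (MDP)* alternates between evaluating a policy and improving it. When the state space is large, evaluation must be approximate. A common method, which underlies least-squares temporal difference learning [3], projects the Bellman equation onto the span of a few basis functions. The projection depends on a weight for each state. The traditional weights are the stationary probabilities of the current policy, but these neglect states that a better policy might visit.

Koller and Parr [4] (KP below) based their policy iteration algorithm for factored MDPs on the freedom to use other weights. The result that gives this freedom, their Theorem 4.1, says that the projected equation is nonsingular for all but finitely many discount factors. This is the theorem we reprove. The same nonsingularity condition remains central to the analysis of off-policy evaluation [1, 6].

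There are two established routes to the theorem. KP observe that the determinant of the system is a polynomial in the discount factor and is nonzero at zero. This takes only a few lines, given the theory of determinants and the bound on the number of roots of a polynomial.

The other route observes that each exceptional discount factor is the reciprocal of an eigenvalue of a fixed matrix. Quoting the finiteness of the spectrum at that point amounts to quoting the theorem, as Section 5 shows. To finish without determinants, one proves that eigenvectors with distinct eigenvalues are independent. This is done by induction [5], by taking a minimal dependent set [7], or by applying a product of operators that annihilates all the vectors but one [2].

Our proof is closest to the minimal dependent set argument, and its one calculation is taken from there. The difference is that we choose a family of vectors that is independent from the start, and as large as possible. The independence lemma is then unnecessary.

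Sections 2 and 3 fix the notation. Section 4 contains the entire proof. Section 5, which the proof does not use, shows that the result is tight.

## 2 Markov Decision Processes

We consider an MDP with $N$ states, finitely many actions, a reward vector $R \in \mathbb{R}^N$ and a *discount factor* $\gamma \in [0,1)$. A *policy* $\pi$ selects an action in each state, and so determines an $N \times N$ stochastic matrix $P_\pi$. Its *value function* $V^\pi$ solves the Bellman equation

$$V^\pi = R + \gamma P_\pi V^\pi. \tag{1}$$

## 3 Linear Value Functions

Let $A$ be an $N \times k$ matrix with one column for each *basis function*. A *linear value function* is a vector $A\mathbf{w}$ with $\mathbf{w} \in \mathbb{R}^k$. Let $\Lambda$ be a diagonal matrix of non-negative state weights. We assume that $A^T \Lambda A$ is invertible, as KP's statement also requires. The weighted least-squares fit to a vector $V$ then has coefficients $(A^T \Lambda A)^{-1} A^T \Lambda V$.

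We substitute $A\mathbf{w}$ for $V^\pi$ in Eq. (1) and ask that the two sides have the same fit. With

$$M = (A^T \Lambda A)^{-1} A^T \Lambda P_\pi A, \qquad \mathbf{b} = (A^T \Lambda A)^{-1} A^T \Lambda R, \tag{2}$$

this condition reads

$$(I - \gamma M)\mathbf{w} = \mathbf{b}. \tag{3}$$

We call $M$ the *projected transition matrix*. It is $k \times k$ and does not depend on $\gamma$. The matrix that KP call $B$ is $\gamma M$.

Eq. (3) can be singular, as an example discussed by Scherrer [8] shows. Take two equally weighted states that both move to the second state, and a single basis function with values 1 and 2. Then $M = 6/5$, and the equation degenerates at $\gamma = 5/6$.

## 4 Value determination

Each exceptional discount factor is witnessed by a nonzero vector that $I - \gamma M$ sends to zero. The idea is to pool the witnesses for all $\gamma$. At most $k$ of them are needed to span the rest, and these few account for every exception.

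**Theorem 4.1:** *The matrix $I - \gamma M$ is invertible for all but at most $k$ real values of $\gamma$.*

**Proof:** Call a nonzero $\mathbf{w} \in \mathbb{R}^k$ a *witness* if $\mathbf{w} = \gamma M \mathbf{w}$ for some real $\gamma$, which is then necessarily nonzero. Choose as many linearly independent witnesses as possible, say $\mathbf{w}_i = \gamma_i M \mathbf{w}_i$ for $i = 1, \ldots, m$, where $0 \le m \le k$.

If $I - \gamma M$ is singular, it sends some witness $\mathbf{w}$ to zero. By maximality $\mathbf{w} = \sum_i c_i \mathbf{w}_i$, so

$$0 = (I - \gamma M)\mathbf{w} = \sum_{i=1}^{m} c_i \left(1 - \frac{\gamma}{\gamma_i}\right) \mathbf{w}_i. \tag{4}$$

By independence, every coefficient in Eq. (4) vanishes. Some $c_i$ is nonzero, and for that index $\gamma = \gamma_i$. ∎

Restricting to $\gamma < 1$ gives KP's theorem, for every policy, basis and weighting that it covers. Policy iteration evaluates a succession of policies, so we state the consequence for all policies together.

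**Corollary 4.2:** *Fix $A$ and $\Lambda$. For every $\gamma$ outside a finite set, Eq. (3) has the unique solution $\mathbf{w} = (I - \gamma M)^{-1}\mathbf{b}$ for every policy and every reward vector.*

**Proof:** There are finitely many policies. Each excludes at most $k$ values of $\gamma$, and these values do not depend on $R$. ∎

## 5 Tightness

The proof never uses the fact that $P_\pi$ is stochastic. One might hope that this property would lower the number of exceptions, at least for uniform weights. However, it places no restriction on $M$.

**Theorem 5.1:** *Every real $k \times k$ matrix $C$ is the projected transition matrix of some deterministic one-action MDP, with $k$ basis functions and uniform weights.*

**Proof:** Choose a positive integer $n$ large enough that $nI - 4C^T C$ is positive semidefinite, and write this matrix as $G^T G$ with $G$ of size $k \times k$. For $1 \le i \le k$ and $1 \le j \le n$, define the states, the rows of $A$ and the transitions as follows.

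| State | Row of $A$ | Next state |
|---|---|---|
| $u_{ij}$ | row $i$ of $I$ | $v_i$ |
| $v_i$ | row $i$ of $2C$ | $z$ |
| $y_i$ | row $i$ of $G$ | $z$ |
| $z$ | zero | $z$ |

Summing over the states gives

$$A^T A = nI + 4C^T C + G^T G = 2nI.$$

The row of $P_\pi A$ at $u_{ij}$ is row $i$ of $2C$, and all its other rows are zero. Hence $A^T P_\pi A = 2nC$. With $\Lambda = I/N$, Eq. (2) gives $M = C$. ∎

Taking $C = \mathrm{diag}(1/\gamma_1, \ldots, 1/\gamma_k)$ makes any $k$ prescribed discount factors in $(0,1)$ exceptional. The bound in Theorem 4.1 is therefore attained.

The construction also explains why we did not cite the finiteness of the spectrum. Given any real square matrix $C$, take $t > 1 + \|C\|_2$ and realize $C + tI$ as a projected transition matrix. Each real eigenvalue $\lambda$ of $C$ then gives a different exceptional discount factor $1/(\lambda + t) \in (0,1)$. So KP's theorem is a restatement of the fact that every real square matrix has finitely many real eigenvalues.

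## 6 Discussion and future work

We have proved KP's theorem from two facts about linear equations: a singular square matrix has a nonzero null vector, and $\mathbb{R}^k$ contains at most $k$ independent vectors. The table lists what each proof needs beyond these.

| Proof | Further ingredients |
|---|---|
| Determinant [4] | Construction of the determinant; its characterization of singularity; its polynomial dependence on $\gamma$; the bound on the roots of a polynomial |
| Eigenvalues [2, 5, 7] | Independence of eigenvectors with distinct eigenvalues, which needs a calculation like Eq. (4) inside an induction, a minimal counterexample or an operator product |
| Section 4 | Eq. (4), used once on a largest independent family |

The simplification lies in the prerequisites and the logical structure. For a reader who takes determinants and polynomial roots as given, KP's argument is at least as short on the page. The bound $k$ also follows from either earlier route, and we claim no new fact of linear algebra. We know of no source that proves KP's theorem as in Section 4, although so elementary an arrangement may well have been used in teaching eigenvalues.

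Theorem 4.1 concerns exact solvability, and says nothing about conditioning near an exceptional discount factor. By Theorem 5.1, uniform weights alone cannot keep the exceptions away from any given $\gamma \in (0,1)$. It would be useful to find conditions on a factored model and its basis functions that do.
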